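# Certifying Stable Transductive Learning: Lower Bounds on Runs and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds control the test error of a transductive algorithm whose stability is known. We determine what can be guaranteed when the algorithm can only be run. A *certifier* outputs a bound on the margin error that holds with probability $1-\delta$ for every algorithm. For uniformly $\beta$-stable algorithms, this bound may exceed the training error only by a small *slack*. Normalize the margin to 1, put $L=\ln(1/\delta)$, and let $n$ be the smaller of the training and test set sizes. We prove that the best slack attainable with $r$ adaptive retrainings is
$$\Theta\Big(\min\big\{1,\ (\beta L)^{r/(r+1)}+\sqrt{L/n}\big\}\Big),$$
with absolute constants, whenever $\delta\le 1/(16(r+1)^2)$ and $\beta L\le 60^{-(r+1)}$. We also limit the benefit of parallelism. On $N$ points, $Q$ retrainings in $r$ rounds have slack $\Omega\big((\beta L)^{2r/(2r+1)}/(r^3\ln N)\big)$, provided that $\beta L\le6^{-(2r+1)}$ and $\delta\le(NQ)^{-C_0r}$ for an absolute constant $C_0$. This exponent is already attained by $2r$ single retrainings.

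## 1 Introduction

In distribution-free transduction, a learner sees $m+u$ points, receives the labels of a random $m$-subset, and predicts the remaining $u$ labels. El-Yaniv and Pechyony [8] bounded its test error in terms of its sensitivity to exchanging a training point and a test point. Their uniform stability bound has slack of order $m^{-1/2}$ when $u=\Omega(m)$ and the sensitivity is $\beta=O(1/m)$.

Since stability is rarely known in advance, they also proposed to estimate it from the data. Their routine needs an oracle tailored to the algorithm. It also needs time $\Omega(m^4(m+u))$ to support an error bound, an obstacle that they left for future work.

We ask how far this program can be taken for an algorithm that is available only as a black box. A certifier may retrain the algorithm on any inputs, including inputs with invented labels, and may choose each input after seeing the earlier results. Its bound must be valid for all algorithms, but it has to be informative only for uniformly stable ones. As in the proofs of [8], the quantity to be bounded is the margin error on the test set.

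Our main result is a lower bound for each number $r$ of retrainings, together with a certifier that matches it (Theorems 1 and 2). When $\delta$ and $\beta L$ are small enough in terms of $r$, the optimal stability term is $(\beta L)^{r/(r+1)}$. This is polynomially larger than the term $\beta L$ that suffices when stability is promised.

For example, fix $r$ and $\delta\le1/(16(r+1)^2)$, and let $u=m$. Then slack $O(m^{-1/2})$ can be certified with $r$ retrainings if and only if
$$\beta=O\big(m^{-1/2-1/(2r)}\big).$$
The requirement $\beta=O(1/m)$ of [8] is thus exactly the threshold for one retraining. At $\beta=m^{-1/2}$, the number of retrainings needed is of order $\ln m$.

The routine of [8] makes many independent calls, so it is natural to hope that wide parallel sampling can replace sequential retraining. Theorem 3 shows that it cannot when $\delta\le(NQ)^{-C_0r}$ and $\beta L\le 6^{-(2r+1)}$. In this range, $r$ rounds with $Q$ retrainings in total give no better exponent than $2r$ single retrainings.

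Both lower bounds hide an overfitting component inside a stable algorithm. In the first construction there are $r+1$ places to hide it, and a retraining can inspect only one. In the second it lies under $r$ layers of noise, and a round can remove only one.

## 2 Related Work

Exponential bounds from uniform stability are due to Bousquet and Elisseeff [2]. Transductive versions appear in [8, 5]. In induction, improvements in [9, 10, 3] led to the bound $O(\beta L+\sqrt{L/n})$ of Nguyen-Cung and Nguyen [18], which is sharp [6, 19]. These results assume stability, so their lower bounds do not involve a number of runs.

The closest lower bounds are those of Kim and Barber [13] and Luo and Barber [15, 16]. They show that stability, and the average performance of an algorithm, are hard to test in a black-box model with limited data or computation. We adopt their requirement of validity for every algorithm. Our target is the error of the one classifier that was actually fitted. This can be certified without establishing stability, so their impossibility results do not settle our question.

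Kääriäinen [12] bounds the error of a classifier by comparing it, on unlabeled points, with a classifier that has a hold-out bound; see also [1]. Holding out $k$ points of a $\beta$-stable algorithm gives slack of order $\sqrt{L/k}+\beta k$ in this way, which is at best $(\beta L)^{1/3}$.

We use several known devices: correlated sampling [4, 11, 14], weighted sampling by random keys [7], and Nemirovski's method of revealing one hidden vector per round [17]. Random fixed points appear in the proof of [18], and our certifier can be viewed as checking that such a fixed point is recovered by iteration. Ramps at geometrically spaced scales appear in [6], for a different purpose.

## 3 Problem Setup and Preliminaries

The full sample consists of $N=m+u$ distinct points, identified with $1,\dots,N$, with labels $y\in\{\pm1\}^N$. The training set $S$ is a uniformly random $m$-subset. We write $n=\min\{m,u\}$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants.

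An *input* is a vector $z\in\{-1,0,1\}^N$ with exactly $m$ nonzero entries. It specifies a training set and its labels, which need not be correct. The *true input* $z^*$ equals $y$ on $S$ and $0$ elsewhere. An *algorithm* is any map $z\mapsto\mathcal A_z\in[-1,1]^N$.

We use the margin loss of [8] with margin 1, namely $\ell(a,y_i)=1-(ay_i)_+$, and call $(ay_i)_+$ the *score*. Let $\hat R_m$ and $R_u$ be the average losses of $\mathcal A_{z^*}$ on $S$ and on its complement, and let $\Gamma=R_u-\hat R_m$. All results extend to a margin $\gamma\in(0,1]$ with $\beta/\gamma$ in place of $\beta$. For the upper bound, divide the outputs by $\gamma$ and clip them. For the lower bounds, multiply them by $\gamma$.

Let $d(z,z')=\frac12\|z-z'\|_1$. This is the number of labeled examples in $z$ that are not in $z'$.

**Definition 1 (Uniform Stability).** *For $\beta>0$, an algorithm is $\beta$-stable if $\|\mathcal A_z-\mathcal A_{z'}\|_\infty\le\beta\,d(z,z')$ for all inputs $z,z'$.*

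This is Definition 1 of [8] imposed for every labeling, up to a factor of 2, because relabeling a point takes two exchanges.

**Definition 2 (Certifier).** *A certifier is a randomized procedure that knows $m,u,\beta,\delta$ and receives $z^*$ and $\mathcal A_{z^*}$. In each retraining it queries an input $z$ and receives $\mathcal A_z$. It then outputs a number $U$.*

- *It is sound if $\mathbf P\{U<R_u\}\le\delta$ for every algorithm and every $y$. The probability is over $S$ and the certifier's coins.*
- *It has slack $\epsilon$ if, for every $\beta$-stable algorithm and every $z^*$, the event $U\le\hat R_m+\epsilon$ has probability at least $3/4$ over the coins. On this event we say that it accepts.*

Queries may depend on all earlier answers. A certifier that works in *rounds* submits a batch of queries in each round, depending on the answers from earlier rounds. There is no other computational restriction.

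We first record the usual sampling term.

**Lemma 1.** *If $\delta\le1/64$, every sound certifier has slack at least $c\min\{1,\sqrt{L/n}\}$.*

**Proof:** Take $\mathcal A\equiv1$ and independent uniform labels. A sound certifier with slack $\epsilon$ forces $\mathbf P\{\Gamma>\epsilon\}\le4\delta/3$. Here $2\Gamma$ is the difference of two independent averages of signs, one of which has $n$ terms.

Split these $n$ terms into $b=\min\{n,\lfloor L/4\rfloor\}$ blocks of size at least $n/(2b)$. By the Paley–Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32$. The other average is symmetric. Hence $2\Gamma\ge\sqrt{b/(8n)}$ with probability at least $\frac12(3/32)^b\ge\frac12e^{-0.6L}>4\delta/3$. $\square$

The next lemma drives both lower bounds. Fix $y$, a probability space $(\Omega,\mu)$, algorithms $(\mathcal A^\omega)_{\omega\in\Omega}$, and a positive probability density $p_z$ on $\Omega$ for every input $z$.

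In the *planted experiment* we draw $S$, draw $\omega$ with density $p_{z^*}$, and run the certifier on $\mathcal A^\omega$. Soundness does not apply directly, since $\omega$ depends on $S$. Let $\mathcal Z$ consist of $z^*$ and those queries $z$ for which $\omega'\mapsto\mathcal A_z^{\omega'}$ is not constant. Define
$$\mathrm{cost}=\frac{p_{z^*}(\omega)}{\min_{z\in\mathcal Z}p_z(\omega)}\int\max_{z\in\mathcal Z}p_z\,d\mu .$$

**Lemma 2.** *For a sound certifier and any $K>0$, the planted experiment satisfies*
$$\mathbf P\{U<R_u\ \text{ and }\ \mathrm{cost}\le K\}\le K\delta .$$

**Proof:** Draw an i.i.d. sequence of points from the region under the graph of $\max_zp_z$, uniformly with respect to $\mu\times$Lebesgue measure. Let $h(z)$ be the $\Omega$-coordinate of the first point under the graph of $p_z$. Define $\mathcal A^*_z=\mathcal A^{h(z)}_z$. This algorithm is drawn independently of $S$, so soundness applies to it.

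For a fixed set $\mathcal Z$, the first point under $\max_{z\in\mathcal Z}p_z$ is uniform in that region. If it also lies under the minimum, then $h$ is constant on $\mathcal Z$. Thus, for measurable $B\subseteq\Omega$,
$$\mathbf P\{h\text{ is constant on }\mathcal Z\text{ with value in }B\}\ge\frac{\int_B\min_{z\in\mathcal Z}p_z\,d\mu}{\int\max_{z\in\mathcal Z}p_z\,d\mu}.\tag{1}$$

Fix $S$ and the coins. Let $B_{\mathcal Z}$ be the set of $\omega$ for which the experiment produces the set $\mathcal Z$, with $U<R_u$ and $\mathrm{cost}\le K$. The events in (1) with $B=B_{\mathcal Z}$ are disjoint, because $h(z^*)$ lies in at most one $B_{\mathcal Z}$. Each has probability at least $K^{-1}\int_{B_{\mathcal Z}}p_{z^*}d\mu$.

On each of these events, induction over the queries shows that $\mathcal A^*$ and $\mathcal A^{h(z^*)}$ give the same fitted classifier and the same answers. So $U<R_u$ for $\mathcal A^*$. Summing over $\mathcal Z$ and averaging over $S$ and the coins proves the lemma. $\square$

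By averaging, the lemma also holds when $y$, the algorithms and the densities are drawn at random, independently of $S$.

## 4 Upper Bound for Sequential Retraining

Our certifier holds out a set that is biased toward well-classified points. It then puts these points back in stages, each stage being guided by the preceding retraining.

For a set $T$ of at most $m$ points, let $z(T)$ give the true labels to $T$ and the label $+1$ to the first $m-|T|$ points outside $T$. Put
$$W_i(T)=2-\ell(\mathcal A_{z(T)}(i),y_i)\in[1,2].$$
For $T\subseteq S$, the certifier can query $z(T)$ and compute $W_i(T)$ for $i\in S$. Moreover, $d(z(T),z^*)\le|S\setminus T|$.

Let $\Lambda=\ln(4/\delta)$, and let $k$ be an integer with $6\Lambda\le k\le\min\{n,1/(60\beta)\}$. Set
$$\rho=30\beta k\le\tfrac12,\qquad k_t=\lceil\rho^{t-1}k\rceil,\qquad a_t=\beta k_t .$$
Let $s$ be the largest $t\le r$ with $\rho^{t-1}k\ge\Lambda$. The certifier proceeds as follows.

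1. Draw independent standard exponential variables $V_i$, $i\in S$. Let $I$ consist of the $k$ points with the smallest ratios $V_i/W_i(S)$, and put $T_1=S\setminus I$.
2. For $t=1,\dots,s$, query $z(T_t)$. If $t<s$, form $T_{t+1}$ by adding to $T_1$ the $k-k_{t+1}$ points of $I$ with the smallest $V_i/W_i(T_t)$.
3. The test *passes* if $\|\mathcal A_{z(T_t)}-\mathcal A_{z^*}\|_\infty\le a_t$ for all $t\le s$. In that case output $U=\hat R_m+\epsilon$, where $\epsilon=5\Lambda/k+\rho^r+4k/n$. Otherwise output $U=1$.

**Lemma 3.** *This certifier is sound, and every $\beta$-stable algorithm always passes its test.*

**Proof:** The second claim holds because $|S\setminus T_t|=k_t$. For the first, fix any algorithm and labeling, and let $\xi=\max_{i\in I}V_i/W_i(S)$. The whole execution is a function of $(S,I,V_I)$. Call this triple *regular* if

- $\xi\ge k/(4m)$, and
- for each $t<s$, at most $k_{t+1}$ points of $I$ have $V_i/W_i(S)>e^{-2a_t}\xi$.

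*Regularity is likely.* If $\xi<k/(4m)$, then $k$ of the $V_i$ are below $k/(2m)$. By the Chernoff bound this has probability at most $(e/4)^{k/2}\le e^{-\Lambda}$.

Now condition on $S$, $I$, $\xi$ and the point attaining $\xi$. The other $k-1$ ratios in $I$ are independent, with decreasing densities on $[0,\xi]$. Each exceeds $e^{-2a_t}\xi$ with probability at most $2a_t$. Since $k_{t+1}\ge15ka_t$, the condition for $t$ fails with probability at most
$$(2eka_t/k_{t+1})^{k_{t+1}}\le e^{-k_{t+1}}.$$
As $k_{s-j}\ge2^j\Lambda$, these bounds sum to at most $2e^{-\Lambda}$.

*A reverse experiment.* Draw $T_1$ uniformly among the $(m-k)$-subsets. Give every point outside it an independent exponential variable $V_i$ of rate $\kappa=m/u$. For $t=1,\dots,s$, form $T_{t+1}$ by adding to $T_1$ the $k-k_{t+1}$ points outside $T_1$ with the smallest $V_i/W_i(T_t)$, where we now set $k_{s+1}=0$. Output $S=T_{s+1}$, $I=S\setminus T_1$ and $V_I$.

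Consider a regular triple $(S,I,v)$ that passes the test. Then $e^{-a_t}\le W_i(T_t)/W_i(S)\le e^{a_t}$ for all $i$ and all $t\le s$. We claim that the reverse experiment outputs this triple if it starts with $T_1=S\setminus I$, $V_I=v$, and
$$V_j>e^{2a_s}\xi\,W_j(S)\quad\text{for all }j\notin S .$$
At a stage $t<s$, at least $k-k_{t+1}$ points of $I$ have $V_i/W_i(T_t)\le e^{-a_t}\xi$, and no point outside $S$ does. By induction, the reverse experiment therefore builds the same sets $T_2,\dots,T_s$ as the certifier. At stage $s$, all points of $I$ have ratio at most $e^{a_s}\xi$, and all points outside $S$ have a larger ratio. This proves the claim.

*Comparison.* The densities $p$ and $p'$ of this triple in the actual and reverse experiments satisfy
$$p=\binom Nm^{-1}\exp\Big(-\sum_{i\in I}v_i-\xi\sum_{i\in S\setminus I}W_i(S)\Big),$$
$$p'\ge\binom N{m-k}^{-1}\kappa^k\exp\Big(-\kappa\sum_{i\in I}v_i-\kappa e^{2a_s}\xi\sum_{j\notin S}W_j(S)\Big).$$
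We have $\binom Nm/\binom N{m-k}\ge\kappa^{-k}$, $\ 0\le\sum_Iv_i\le2k\xi$, and $e^{2a_s}\le1+4a_s$. The training and test averages of $W(S)$ differ by $\Gamma$. Hence
$$\ln(p'/p)\ge m\xi\,(\Gamma-4k/n-8a_s).$$
By the choice of $s$, we have $8a_s\le\rho^s\le\rho^r+\Lambda/k$. So $\Gamma>\epsilon$ implies $p\le e^{-\Lambda}p'$. Integrating, the regular passing triples with $\Gamma>\epsilon$ have probability at most $e^{-\Lambda}$. The total probability of $U<R_u$ is at most $4e^{-\Lambda}=\delta$. $\square$

**Theorem 1.** *For all $r\ge1$, $\beta>0$ and $\delta\le1/2$, there is a sound certifier with at most $r$ retrainings and slack at most*
$$C\min\big\{1,\ (\beta L)^{r/(r+1)}+\sqrt{L/n}\big\}.$$

**Proof:** Define $x$ by $\Lambda/x=\max\{\sqrt{\Lambda/n},\,60(\beta\Lambda)^{r/(r+1)}\}$, and note that $\Lambda\le3L$. If $x<12\Lambda$, the output $U=1$ suffices. Otherwise $k=\lfloor x\rfloor$ is admissible in Lemma 3. It gives $\Lambda/k\le2\Lambda/x$, $\ \rho^r\le(\beta\Lambda)^{r/(r+1)}$ and $k/n\le\sqrt{\Lambda/n}$. $\square$

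If $\beta=O(1/m)$ and $u=\Omega(m)$, one retraining therefore certifies slack $O(\sqrt{L/m})$. Letting $r$ grow gives $O(\beta L+\sqrt{L/n})$, the order obtained in [18] for induction under a promise of stability.

## 5 Lower Bound for Sequential Retraining

In this section $r<q\le2r$ are integers, and
$$\delta\le(1-r/q)^2/16,\qquad\beta L\le60^{-q}.\tag{2}$$

### 5.1 An Algorithm with $q$ Levels

Put
$$\lambda=(200q^2\beta L)^{-1/q},\qquad D_t=\frac{\lambda^{-t}}{2\beta}\quad(0\le t\le q),\qquad\theta_t=\frac L{512D_t}\quad(1\le t\le q).$$
Since $200q^2\le30^q$, we have $\lambda\ge(\beta L)^{-1/q}/30\ge2$. Also $D_q=100q^2L$ and $\sum_t\theta_t\le1/4$.

Give each point $i$ a *flag* $f_i$, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and uniform signs $\sigma_i^1,\dots,\sigma_i^q$. All these variables are independent of each other and of $S$. Let $e(z)=|\{i:z_if_i=-1\}|$ count the labels that contradict a flag. Define
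$$\mathcal A_z(i)=\frac12+\beta\sum_{t=1}^q\sigma_i^t\,\big(D_{t-1}-\max\{e(z),D_t\}\big)_+ .\tag{3}$$
The values lie in $[0,1]$. The $t$th term, which we call *level $t$*, fades out as $e(z)$ goes from $D_t$ to $D_{t-1}$. These intervals do not overlap and $|e(z)-e(z')|\le d(z,z')$, so $\mathcal A$ is $\beta$-stable.

For each $t$ we define *experiment $t$* by drawing the labels independently as follows. If $f_i\ne0$, then $y_i=f_i$. If $f_i=0$, then $y_i$ has conditional mean
$$\sum_{s}\theta_s\sigma_i^s\quad\text{for }i\in S,\qquad\qquad\sum_{s\ne t}\theta_s\sigma_i^s\quad\text{for }i\notin S .$$
Thus $e(z^*)=0$. Every level is correlated with the training labels, but level $t$ is uncorrelated with the test labels.

The $q$ experiments differ only in the test labels. The joint law of the flags, the signs, $z^*$ and the entire execution of the certifier is therefore the same in all of them.

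For a query $z$, let $b(z)$ be the number of its nonzero entries outside $S$. We say that $z$ *probes* level $t$ if $e(z)<D_{t-1}$ and $b(z)>8D_t$.

**Lemma 4.** *With probability at least $3/4$, a certifier with $r$ retrainings probes at most $r$ levels.*

**Proof:** A query that probes two levels $t<t'$ has $e(z)<D_{t'-1}\le D_t<b(z)/8$. In particular,
$$b(z)>8D_{q-1}\quad\text{and}\quad e(z)<b(z)/8.\tag{4}$$
Condition on $z^*$, the coins, all signs and the flags in $S$. The flags outside $S$ keep their original law. For a fixed input, $e(z)$ then dominates a binomial variable with parameters $b(z)$ and $1/4$. By Hoeffding's inequality, (4) has probability at most $e^{-D_{q-1}/4}=e^{-\lambda D_q/4}$.

Each answer is determined by $\min\{e(z),\lceil D_0\rceil\}$. The certifier's decision tree thus contains at most $(3D_0)^r$ queries. Using $q\le\sqrt{D_q}/10$, $\ \ln x\le\sqrt x$ and $\lambda\ge2$, we get
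$$r\ln(3D_0)\le q\ln(3D_q)+q^2\ln\lambda\le\lambda D_q/10 .$$
The probability that some query in the tree satisfies (4) is therefore at most $e^{-0.15\lambda D_q}\le1/4$. $\square$

### 5.2 The Bound

**Theorem 2.** *Let $r<q\le2r$ be integers satisfying (2). Every sound certifier with $r$ retrainings has slack at least*
$$c\min\big\{1,\ (\beta L)^{1-1/q}+\sqrt{L/n}\big\}.$$
*In particular, Theorem 1 is optimal up to an absolute constant when $\delta\le1/(16(r+1)^2)$ and $\beta L\le60^{-(r+1)}$.*

**Proof:** Let $g=\beta L\lambda/4096$, so that $g\ge c(\beta L)^{1-1/q}$. By Lemma 1, it suffices to rule out slack at most $g/2$ when $g\ge2\sqrt{L/n}$. Suppose that a sound certifier has such slack.

By Lemma 4, with probability at least $1/2$ it accepts and leaves at least $q-r$ levels unprobed. So there is a fixed $t$ with
$$\mathbf P\{\text{it accepts and does not probe level }t\}\ge\tfrac12(1-r/q)\ge2\sqrt\delta .\tag{5}$$
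We work in experiment $t$.

*The gap is large.* The score of point $i$ is $\mathcal A_{z^*}(i)(1+y_i)/2$. The expected scores of a training point and a test point differ by
$$\tfrac12\,\mathbf E\big\{\mathcal A_{z^*}(i)\,\mathbf 1\{f_i=0\}\,\theta_t\sigma_i^t\big\}=\tfrac14\beta(D_{t-1}-D_t)\theta_t\ge g .$$
Given $S$, the scores are independent and lie in $[0,1]$. Hoeffding's inequality gives $\mathbf P\{\Gamma\le g/2\}\le e^{-ng^2/4}\le\delta$. Together with (5),
$$\mathbf P\{U<R_u\text{ and level }t\text{ is not probed}\}\ge\sqrt\delta .\tag{6}$$

*The experiment is planted.* Take $\omega=\sigma^t$, and let $\mu$ be uniform on $\{\pm1\}^N$. After averaging over $\sigma^t$, the joint law of the labels, the flags and the other signs does not depend on $S$. Given these variables and $S$, the density of $\sigma^t$ is $p_{z^*}$, where
$$p_z(\omega)=\prod_{i:\,z_i\ne0}(1+c_i\omega_i),\qquad c_i=\frac{\mathbf 1\{f_i=0\}\,\theta_ty_i}{1+y_i\sum_{s\ne t}\theta_s\sigma_i^s}.$$
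Here $|c_i|\le2\theta_t\le1/2$, so $|\ln(1+c_i\omega_i)|\le4\theta_t$.

*The cost is small.* The answer to $z$ depends on $\sigma^t$ only if $e(z)<D_{t-1}$. If level $t$ is not probed, every such query has $b(z)\le8D_t$. Its support then differs from $S$ in at most $16D_t$ points. Hence, everywhere on $\Omega$,
$$|\ln(p_z/p_{z^*})|\le64\theta_tD_t=L/8 .$$
The cost is thus at most $e^{L/4}$. Lemma 2 bounds the probability in (6) by $\delta^{3/4}<\sqrt\delta$, a contradiction. The last assertion of the theorem is the case $q=r+1$. $\square$

The stability term does not come from unusual training sets. The certifier's execution has the same law if all labels are drawn by the training rule before $S$ is chosen. So, when $g\ge2\sqrt{L/n}$, the proof needs acceptance only with probability $3/4$ over both $S$ and the coins.

**Corollary 1.** *Let $\delta\le1/64$ and $\sqrt{L/n}\le\beta L<1$. Let $K$ exceed a sufficiently large absolute constant, and put $r^*=\ln(1/(\beta L))/\ln K$. A sound certifier can attain slack $K\beta L$ with $\lceil2r^*\rceil$ retrainings, but not with $r$ retrainings for any $1\le r\le r^*/4$.*

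**Proof:** For $r=\lceil2r^*\rceil$, Theorem 1 gives slack at most $2C\sqrt K\,\beta L$. For $r\le r^*/4$, take $q=2r$. Then $(\beta L)^{-1/q}\ge K^2\ge60$, and Theorem 2 gives slack at least $cK^2\beta L$. $\square$

## 6 Lower Bound for Parallel Retraining

A single large batch can probe all levels of (3), so rounds require a different construction. Consider a certifier with $r\ge1$ rounds and $Q\ge1$ retrainings in total. Assume that
$$\delta\le(NQ)^{-C_0r},\qquad\beta L\le6^{-(2r+1)},\tag{7}$$
where $C_0$ is a sufficiently large absolute constant. For the construction we also assume $L\le n$, which implies $r\le N$. Auxiliary symbols are defined afresh in this section.

### 6.1 An Algorithm with $r$ Layers

Set $\Lambda=L/(50r)$ and $V=\lceil1+\sqrt{2\ln(32rN)}\,\rceil=O(\sqrt{\ln N})$. By (7),
$$e^\Lambda\ge\max\{32rQ,\ 2NV+1\}.\tag{8}$$
Put
$$\rho=\Big(\frac{36\beta\Lambda}{r^2V}\Big)^{1/(2r+1)},\qquad\theta=\frac{\rho^r}{12},\qquad M=\frac\Lambda{\theta^2},\qquad H=6\sqrt{M\Lambda}=6\theta M .$$
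Then $\rho\le1/6$, $\ \theta\le1/(72r^2)$, $\ H\ge2$ and $M\rho^r=2H$.

Draw $y$ uniformly. Given $y$ and $S$, draw the following independently.

- Noisy copies $w^1,\dots,w^r\in\{\pm1\}^N$ of the labels, with independent coordinates of mean $y_i/(2r)$.
- Standard Gaussian vectors $v^0,\dots,v^{r-1}\in\mathbb R^N$.
- A Gaussian vector $v^r$ with identity covariance and mean $\theta z^*$. This is the component that overfits.

The algorithm also uses $2r$ integer *offsets*. Their *correct* values are $o_l=\langle w^l,z^*\rangle$ for $1\le l\le r$ and $o'_j=\lfloor\langle v^j,z^*\rangle\rfloor$ for $0\le j<r$. We use these values until the last step of the proof of Theorem 3. Write
$$e_l(z)=o_l-\langle w^l,z\rangle,\qquad X_j(z)=\langle v^j,z\rangle-o'_j\quad(j<r),\qquad X_r(z)=\langle v^r,z-z^*\rangle .$$
Let $\psi$ denote clipping to $[0,1]$. Define the gates
$$\phi_0=\psi\Big(1-\frac{8r}M\max_{1\le l\le r}(e_l-lH)\Big),\qquad\phi_j=\psi\Big(2j-\frac{|X_{j-1}|}{M\rho^{j-1}}\Big)\quad(1\le j\le r),$$
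and put $\Phi_j=\min\{\phi_0,\dots,\phi_j\}$. The algorithm is
$$\mathcal A_z(i)=\psi\Big(\frac12+\frac1{4V}\Big(v_i^0+\sum_{j=1}^r\Phi_j(z)\,\rho^jv_i^j\Big)\Big).\tag{9}$$
No gate depends on $v^r$, and all gates equal 1 at $z^*$. The gate $\phi_0$ is designed to close on distant queries. The other gates close on queries that move too far along a direction that the certifier has learned.

Let $\mathcal B$ be the event that $\|v^j\|_\infty\le V$ for all $j$. A union bound gives $\mathbf P(\mathcal B)\ge7/8$. On $\mathcal B$ the outer clipping in (9) is inactive, and $\Phi_j$ has Lipschitz constant at most $16rV/(M\rho^{j-1})$ with respect to $d$. So on $\mathcal B$ the algorithm is stable with constant $4r^2V\rho/M=\beta$.

**Lemma 5.** *With probability at least $7/8$, every query $z$ with $\Phi_r(z)>0$ satisfies $\theta|X_r(z)|\le36r\Lambda$.*

**Proof:** Let $G_j=\sum_{l\ge j}\rho^lv^l$. Let $\mathcal F_j$ be the $\sigma$-field generated by $z^*$, the coins, $w^1,\dots,w^{j-1}$, $\ v^0,\dots,v^{j-2}$ and $G_{j-1}$. These fields increase with $j$, and $\mathcal A_{z^*}$ is $\mathcal F_1$-measurable.

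Define $\mathcal A^{(j)}$ from (9) by restricting the maximum in $\phi_0$ to $l\le j$ and replacing $\phi_{j+1},\dots,\phi_r$ by 1. This algorithm is $\mathcal F_{j+1}$-measurable. Consider the *truncated execution*, in which round $j$ is answered by $\mathcal A^{(j)}$. Its round-$j$ queries are $\mathcal F_j$-measurable. Fix one such query $z$, and write $\Delta=z-z^*$ and $d=d(z,z^*)$. Then $\|\Delta\|_1=2d$ and $\|\Delta\|_2^2\le4d$.

*The unused copies of the labels.* Let $\bar y=\mathbf E\{y\mid\mathcal F_j\}$. On $S$ we have $\bar y_i=y_i$. Outside $S$,
$$|\bar y_i|\le\tanh\big(r\operatorname{artanh}\tfrac1{2r}\big)\le\tfrac12 .$$
Given $\mathcal F_j$, each $w^l$ with $l\ge j$ has independent coordinates and mean $\bar y/(2r)$. The variables $e_l(z)=-\langle w^l,\Delta\rangle$, $l\ge j$, therefore have a common conditional mean
$$\bar e=-\frac{\langle\bar y,\Delta\rangle}{2r}\ge\frac{d-d/2}{2r}=\frac d{4r}.$$
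By Hoeffding's inequality, each of the following bounds fails with probability at most $2e^{-\Lambda}$:
$$|e_l(z)-\bar e|\le3\sqrt{d\Lambda}\qquad(j\le l\le r).\tag{10}$$

*The hidden Gaussian vectors.* Given $z^*$, the vector $v^l-\rho^{l-j+1}v^{j-1}$, for $l\ge j$, is uncorrelated with $v^0,\dots,v^{j-2}$ and $G_{j-1}$. It is thus conditionally independent of $\mathcal F_j$. If $d\le M$, its inner product with $\Delta$ is conditionally Gaussian. The variance is at most $8M$, and the mean has absolute value at most $2\theta M=2\sqrt{M\Lambda}$.

This inner product exceeds $H$ in absolute value with probability at most $2e^{-\Lambda}$. Otherwise, allowing for the rounding of the offsets,
$$|X_l(z)-\rho^{l-j+1}X_{j-1}(z)|\le H+2\le M\rho^r\qquad(j\le l\le r).\tag{11}$$

By (8), with probability at least $1-4rQe^{-\Lambda}\ge7/8$, all queries of the truncated execution satisfy (10), and those with $d\le M$ also satisfy (11). On this event we show that $\mathcal A_z=\mathcal A_z^{(j)}$ for every round-$j$ query.

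Suppose first that $d>M$. Then $\sqrt{d\Lambda}\le\theta d$ and $H\le6\theta d$, so (10) gives
$$e_j(z)-jH\ge d\Big(\frac1{4r}-9r\theta\Big)\ge\frac M{8r}.$$
Both versions of $\phi_0$ vanish, and the answers agree.

Suppose next that $d\le M$. By (10), $e_l-e_j\le H$ for $l>j$, so the two versions of $\phi_0$ coincide. If $\phi_j(z)=0$, the later gates have no effect. If $\phi_j(z)>0$, then $|X_{j-1}(z)|<2jM\rho^{j-1}$, and (11) yields
$$|X_l(z)|\le(2j+1)M\rho^l\qquad(j\le l\le r).\tag{12}$$
Hence $\phi_{j+1}(z)=\dots=\phi_r(z)=1$, and the answers agree again.

The truncated and actual executions therefore coincide. Any query with $\Phi_r(z)>0$ falls under the last case, and (12) gives $\theta|X_r(z)|\le3r\theta M\rho^r=36r\Lambda$. $\square$

### 6.2 The Bound

**Theorem 3.** *Under (7), every sound certifier with $r$ rounds and $Q$ retrainings has slack at least*
$$\frac{c\,(\beta L)^{2r/(2r+1)}}{r^3\ln N}.$$

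**Proof:** If $L>n$, Lemma 1 proves the claim. Otherwise use the construction above, and let
$$g=\frac{\rho^r\theta}{8V}=\frac{\rho^{2r}}{96V}\ge\frac{c\,(\beta L)^{2r/(2r+1)}}{r^3\ln N}.$$
By Lemma 1 we may assume $g\ge8/\sqrt n$. Suppose that a sound certifier has slack at most $g/2$.

*The gap is large.* On $\mathcal B$, the score of point $i$ equals
$$\Big(\frac12+\frac{G_0(i)}{4V}\Big)\frac{1+y_i}2 .$$
Given $S$, and without conditioning on $\mathcal B$, these expressions are independent and have variance at most 1. Their mean is $\frac14+g$ on $S$ and $\frac14$ outside $S$. By Chebyshev's inequality, the difference of their training and test averages exceeds $g/2$ except with probability at most $8/(ng^2)\le1/8$.

Since the algorithm is $\beta$-stable on $\mathcal B$, the probability that $\mathcal B$ holds and the certifier does not accept is at most $1/4$. So with probability at least $3/8$, the event $\mathcal B$ holds, the conclusion of Lemma 5 holds, and $U<R_u$.

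*Guessing the offsets.* Now draw the offsets uniformly from $\{-NV,\dots,NV\}^{2r}$, independently of everything else. On $\mathcal B$ the correct values lie in this set. By (8), with probability at least $\frac38e^{-2r\Lambda}$ the offsets are correct and the three events just listed occur.

*The cost is small.* Every ingredient of (9) except $v^r$ is now independent of $S$, jointly with $y$. We thus have a planted experiment, with $\omega=v^r$, the standard Gaussian measure $\mu$, and
$$p_z(\omega)=\exp\big(\theta\langle z,\omega\rangle-\theta^2m/2\big).$$
An answer depends on $\omega$ only if $\Phi_r(z)>0$, and $p_z(\omega)/p_{z^*}(\omega)=e^{\theta X_r(z)}$. The maximum of at most $Q+1$ densities has integral at most $Q+1$. On the event above, the cost is therefore at most $(Q+1)e^{36r\Lambda}$. Lemma 2 gives
$$\tfrac38e^{-2r\Lambda}\le(Q+1)e^{36r\Lambda}\delta=(Q+1)e^{-14r\Lambda},$$
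which contradicts (8). $\square$

For example, take $u=m$, $\beta=m^{-1/2}$ and $L=\ln^2m$. By Theorem 1, $O(\ln m)$ sequential retrainings certify slack $m^{-1/2}$ up to logarithmic factors. By Theorem 3, any certifier that does so with polynomially many retrainings needs $\Omega(\ln m/\ln\ln m)$ rounds.

## 7 Concluding Remarks

In the parameter range of Theorem 2, we have determined how the certifiable slack depends on the number of retrainings. Our lower bounds require a certifier to be informative only for uniformly stable algorithms. They therefore also apply to certifiers designed for a larger class, such as the weakly stable algorithms of [8] with $\beta_1=\beta_2=\beta$. The matching upper bound is proved only for uniform stability.

The lower bounds concern the margin error and black-box access. They do not cover bounds aimed only at the 0/1 error, or an oracle derived by analyzing a particular algorithm, such as the `diff` oracle that [8] builds for the consistency method. The hard algorithms are artificial and carry information about the labels, which a guarantee for all algorithms and all labelings must allow.

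Two questions about parallel retraining are not settled here. We have not shown that $r$ rounds can attain the exponent $2r/(2r+1)$, and we do not know the optimal exponent for rounds when $\delta$ is constant.
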